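# Perfect Disentanglement via Periodic Extension: A Short Proof for Cluster-Dependent Rotational Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant self-supervised methods learn features that move predictably under data augmentations. For Cluster-Dependent Rotational Equivariance for Disentanglement (CD-RED), exact equivariance is known to make the angle in each feature plane a linear function of one latent factor. The existing proof is long because (i) it compares the slopes attached to different step sizes, and (ii) it treats incommensurable steps and vanishing steps separately. We give a short proof that needs neither. We subtract one linear function from the learned angle and extend the remainder periodically. An increment of the remainder is then constant and has mean zero, so every observed step is a period. Linearity follows, and with it weak and strong disentanglement. The proof is self-contained and uses weaker hypotheses for continuous latents. We also correct two details in the original lemma for discrete latents.

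## 1 Introduction

A disentangled representation stores each factor of variation in its own part of the feature vector (Bengio et al., 2013; Higgins et al., 2018). Unlabeled observations alone do not determine such a representation (Locatello et al., 2019), so a guarantee must draw on further structure, such as data augmentations.

CD-RED (Anonymous, n.d.), which we call *the source*, gives such a guarantee. Building on Gupta et al. (2023), it represents each augmentation by a learned rotation of a dedicated plane. Its main theorem consists of its Propositions 2 and 3. Perfect equivariance forces the learned angle to be linear in the latent displacement, and in the absence of wrap-around the displacement can be read from the features.

The difficulty is that equivariance is imposed only at training points, and only for displacements of bounded size. The learned angle therefore satisfies Cauchy's equation for just a few steps, on a bounded interval. The source first obtains a common slope for families of commensurable steps. For an irrational pair of steps, it constructs an orbit, tracks a remainder along it by induction, and applies Kronecker's theorem. For vanishing steps, it gives a second argument by uniform continuity. We know of no other proof of the theorem.

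We replace these arguments with one elementary lemma. Our contributions are as follows:

- **A short proof of the main theorem.** It consists of the two lemmas of Section 3 and their application in Appendices B.2 and B.3. It uses no result of the source and nothing beyond basic calculus.
- **Weaker hypotheses for continuous latents.** The observed steps need only avoid lying in a single lattice, and the training pairs that produce them need not be axis-aligned.
- **A corrected statement for discrete latents.** The source's discrete lemma is false as printed in two details. We give counterexamples and prove the corrected statement.

The source's results on attainability and on complex augmentations also take a few lines each. We include them and keep the source's numbering of Propositions 1–5.

## 2 Preliminary and Related Work

A latent $z\in\mathcal Z$ has a content label and style coordinates $(z_1,\dots,z_m)\in\mathbb R^m$. For $d\in\mathbb R^m$, the latent $z+d$ has the same content and shifted style. The training latents form a nonempty set $\mathcal Z_{\rm train}\subseteq\mathcal Z$.

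A latent is rendered as $\varphi(z)$ and encoded as a unit vector $f(\varphi(z))\in\mathbb R^n$, with $n>2m$. A cyclic coordinate of period $p$ is lifted to $\mathbb R$, so that $z$ and $z+pe_j$ describe the same observation. Apart from this, $\varphi$ is injective.

CD-RED assigns each feature to its nearest rotation center $r_u$ and applies the Householder reflection $H_u$ that takes $r_u$ to the north pole. We identify the $j$-th coordinate plane of the result with $\mathbb C$ and write $F_j(z)$ for the component in that plane. Throughout, $\equiv$ means congruence modulo $2\pi$.

**Augmentations in Equivariance.** As in the source, the parameter of an augmentation corresponds bijectively to the displacement it causes, so we index augmentations by displacement. The displacements form a box $B=B_1\times\dots\times B_m$, of one of two kinds:

- **Continuous latents:** $B_j=[-M_j,M_j]$ with $M_j>0$.
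- **Discrete latents:** $B_j=\{-M_j,\dots,M_j\}$ with $M_j\ge1$ an integer, in units of the grid step.

The learned angle on plane $j$ is a function $g_j:B_j\to[-\pi,\pi]$. A *move* is a transition $z\to z+d$ with $z\in\mathcal Z_{\rm train}$, $d\in B$ and $z+d\in\mathcal Z$.

**Assumption 1** (Perfect equivariance). *For every move and every $j$,*
$$F_j(z+d)=e^{ig_j(d_j)}F_j(z)\neq0.\tag{1}$$

This follows from conditions E1 and E3 of the source. Its three losses ask, respectively, for the equality in (1), for a fixed radius $|F_j|=\omega>0$, and for a margin $|g_j(x)|\ge\epsilon\tilde q_j(x)$, where $\tilde q_j$ is a proxy for the size of the displacement.

**Augmentations in Disentanglement.** The data must also contain enough nearby points. Two notions express this.

- A pair $(k,l)$ is *witnessed* if $k,l,k+l\in B$ and there are training points $z,z+k$ with $z+k+l\in\mathcal Z$.
- For continuous latents, $s\in(0,M_j]$ is a *realized step* on axis $j$ if there are training points $z,z+k$ with $k\in B$ and $k_j=s$, such that $z+k+te_j\in\mathcal Z$ for a dense set of $t\in B_j$. We write $S_j$ for the set of these steps.

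**Assumption 2** (Non-triviality and coverage). *For continuous latents, each $g_j$ is continuous and not identically zero, and $S_j\not\subseteq h\mathbb Z$ for every $h>0$. For discrete latents, each $g_j(1)$ is nonzero.*

The source counts only steps with $k=se_j$. It requires either two steps with irrational ratio or a sequence of steps $r_0/N\to0$ (source Corollary 1). Each requirement implies that $S_j$ lies in no lattice $h\mathbb Z$.

For continuous latents, put $\mathcal D=B$. For discrete latents, let $\mathcal D$ be the smallest set that contains $0,e_1,\dots,e_m$ and obeys the *two-of-three rule*: if $(k,l)$ is witnessed and two of $k,l,k+l$ belong to the set, then so does the third. This is the source's construction, corrected as explained in Remark 1.

Two latents are *linked* if they are joined by a finite chain of moves with displacements in $\mathcal D$, each traversed in either direction. The source's connectivity hypotheses A2 and B2 make any two training points of a cluster linked.

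## 3 Linearity via Periodic Extension

The argument has two stages. The first eliminates the features and leaves an equation for the angles. The second solves that equation.

### 3.1 Stage 1: From Equivariance to Increments

This stage is the source's comparison of three paths, written modulo $2\pi$.

**Lemma 1** (Triangle identity). *Under Assumption 1, $g_j(0)=0$, and every witnessed pair $(k,l)$ satisfies*
$$g_j(k_j+l_j)\equiv g_j(k_j)+g_j(l_j).\tag{2}$$

*Proof.* Taking $d=0$ in (1) gives $g_j(0)\equiv0$, hence $g_j(0)=0$. For (2), compute $F_j(z+k+l)$ once by the direct move from $z$ and once through $z+k$, and cancel $F_j(z)$. $\square$

### 3.2 Stage 2: From Increments to Linearity

Like the source, we split the angle into a linear part and a remainder. The saving comes from extending the remainder to the whole line *before* considering a second step. The interval on which that step gives information always contains a full period of the extension.

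**Lemma 2** (Constant increments). *Let $g:[-M,M]\to\mathbb R$ be continuous with $g(0)=0$, and let $S\subseteq(0,M]$ lie in no lattice $h\mathbb Z$. Suppose that for each $s\in S$ the increment $g(x)-g(x-s)$ is constant on $[s-M,M]$. Then $g(x)=cx$ for some $c\in\mathbb R$.*

*Proof.* Fix $r\in S$, and put $c=g(r)/r$ and $P(x)=g(x)-cx$. The increments of $P$ are constant on the same intervals. For the step $r$ the constant is $P(r)-P(0)=0$, so $P$ extends to a continuous $r$-periodic function on $\mathbb R$. For any $s\in S$, the function $P(x)-P(x-s)$ is now $r$-periodic with mean zero, and it is constant on the full period $[0,r]\subseteq[s-M,M]$. It therefore vanishes, so every $s\in S$ is a period of $P$.

If $P$ had a least positive period $h$, division with remainder would give $S\subseteq h\mathbb Z$. Hence there is a strictly decreasing sequence of positive periods, and its consecutive differences are positive periods tending to zero. Their integer multiples are dense, and $P$ equals $P(0)=0$ at each of them. By continuity, $P=0$. $\square$

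## 4 Theoretical Results

We now state the guarantees for CD-RED. The main theorem is in Section 4.2 and does not depend on Sections 4.1 and 4.3. The remaining proofs are in Appendix B.

### 4.1 Attaining Perfect Equivariance

Call $c_j\ne0$ an *admissible slope* if $x\mapsto c_jx$ stays in the permitted output range, meets the margin $|c_jx|\ge\epsilon\tilde q_j(x)$, and satisfies $c_jp\equiv0$ when coordinate $j$ has period $p$. This is a compatibility condition on the hyperparameters, which the source leaves implicit.

**Proposition 1** (Perfect Equivariance). *Suppose $m\omega^2<1$, and suppose the rotation centers, one for each content label, are more than $2\omega\sqrt m$ apart. For any admissible slopes, some encoder assigns every latent to its correct center and makes all three losses vanish with $g_j(x)=c_jx$. Every nonzero $d\in B$ then acts by a non-identity rotation.*

The encoder can be written down explicitly. As in the source, this is an existence statement and makes no claim about the training dynamics.

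### 4.2 Augmentations with Orthogonal Variations

**Proposition 2** (Weak Disentanglement). *Under Assumptions 1 and 2, there are nonzero constants $c_1,\dots,c_m$, shared by all clusters, with the following properties.*

*(a) For continuous latents, $g_j(x)=c_jx$ on $B_j$. For discrete latents, $g_j(d_j)\equiv c_jd_j$ for every $d\in\mathcal D$, with equality if $|c_jd_j|<\pi$ or if $\max|g_j|<2\pi/3$.*

*(b) A move along one axis leaves the other planes unchanged. Whenever $z$ and $z+v$ are linked,*
$$F_j(z+v)=e^{ic_jv_j}F_j(z)\qquad(j=1,\dots,m).\tag{3}$$

Each plane thus records its own latent factor, up to full turns. To remove that ambiguity, orient the planes so that every $c_j>0$. For linked $z$ and $z+v$, define the *directed angle* $\Theta_j$ as the argument of $F_j(z+v)/F_j(z)$, taken in $[0,2\pi)$ if $v_j\ge0$ and in $(-2\pi,0]$ otherwise.

**Proposition 3** (Strong Disentanglement). *Under Assumptions 1 and 2, every linked pair satisfies $\Theta_j\equiv c_jv_j$. If the no-wrap condition $|c_jv_j|<2\pi$ holds, then*
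$$\Theta_j=c_jv_j.$$
*On this range, $\Theta_j$ is a strictly increasing linear function of $v_j$ alone.*

The source enforces the no-wrap condition through the range constraint $|g_j|\le\eta\pi M_j/W_j$, where $W_j$ is the largest variation in the data and $\eta\in(0,1]$. Whenever $g_j(M_j)=c_jM_j$, as is always true for continuous latents, this gives $c_j\le\eta\pi/W_j$. The condition then holds for all $|v_j|<2W_j/\eta$.

### 4.3 Augmentations with Complex Variations

**Proposition 4** (Composite Augmentations). *Under Assumptions 1 and 2, let a further augmentation send a training point $z$ to a linked point $z+v$. Suppose its predicted angles $\theta_j\in[-\pi,\pi]$ satisfy $F_j(z+v)=e^{i\theta_j}F_j(z)$. Then $\theta_j\equiv c_jv_j$, with equality if $|c_jv_j|<\pi$.*

The orthogonal augmentations have already fixed the rotation between the two features, so the new one must agree with it.

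**Proposition 5** (Complex Augmentation with an Anchor). *For continuous latents, suppose that only the first $m-1$ coordinates have their own augmentations. Let a further augmentation act on a set of anchor training points by $z\mapsto z+te_m$, $t\in B_m$, with predicted angle vector $g_m(t)e_m$. Restrict moves and links to those available from these augmentations and their composites, and impose Assumption 1 on them. Impose Assumption 2, counting only pairs with $k_m=0$ for $j<m$, and only anchor pairs $z,z+se_m$ for $j=m$.*

*Then $g_j(t)=c_jt$ with $c_j\ne0$ for every $j\le m$. Proposition 4 also holds, and it applies to the further augmentation away from the anchor.*

The anchor calibrates the last plane, after which the situation is that of Proposition 4.

## 5 Additional Related Work

**Periodicity and Difference Equations.** Lemma 2 belongs to a classical family of results, and we claim no novelty for it as a fact of analysis. Montel (1937) showed that a continuous function on the line is a polynomial if its differences of some order vanish for steps generating a dense subgroup; see Almira & Székelyhidi (2014). Fine & Wilf (1965) studied two periods on a bounded interval, and Alonso & Rosenblueth (1999) gave a measurable version.

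Extending with one period and checking another on a single window is a familiar device in the study of periodic words. Extension theorems for simultaneous functional equations appear in Matkowski (2008) and Jarczyk & Pasteczka (2023), which are the closest in method to Section 3.2. The second paragraph of the proof of Lemma 2 is the textbook argument that a non-cyclic subgroup of $\mathbb R$ is dense.

Citing Montel or Fine and Wilf would leave work to do. Montel's theorem needs equations on the whole line. The Fine–Wilf theorem needs true periods, so one must first show that different steps give the same slope. In Lemma 2, the periodic extension and the mean-zero observation settle both points, and neither theorem is then needed.

**Identifiability from Equivariance.** Ahuja et al. (2021) and Schmidt et al. (2025) prove identifiability results for other models with known mechanisms or group actions. To pass from angles to features, we use the standard observation that a quantity preserved by every move is constant on each connected component. Marchesi (2026, Theorem 2) uses the same observation for rigid motions.

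## 6 Conclusion

The disentanglement theorem for CD-RED follows from three observations. Equivariance gives the learned angle constant increments. Periodic extension turns these increments into linearity. Linearity makes $e^{-ic_jz_j}F_j(z)$ constant on each linked cluster. One argument covers both of the source's conditions on continuous data, and it shows that the only obstruction to linearity is a lattice containing all the realized steps.

## References

K. Ahuja, J. Hartford, and Y. Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. arXiv:2110.15796, 2021.

J. M. Almira and L. Székelyhidi. Local polynomials and the Montel theorem. arXiv:1403.4486, 2014.

A. Alonso and J. F. Rosenblueth. Twice periodic measurable functions. *Real Analysis Exchange*, 25(1):387–388, 1999.

Anonymous. Self-supervised disentanglement via cluster-dependent rotational equivariance. Manuscript, n.d.

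Y. Bengio, A. Courville, and P. Vincent. Representation learning: a review and new perspectives. *IEEE TPAMI*, 35(8):1798–1828, 2013.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16:109–114, 1965.

S. Gupta, J. Robinson, D. Lim, S. Villar, and S. Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. arXiv:2306.13924, 2023.

I. Higgins et al. Towards a definition of disentangled representations. arXiv:1812.02230, 2018.

W. Jarczyk and P. Pasteczka. Extension theorem for simultaneous q-difference equations and some its consequences. arXiv:2311.09927, 2023.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

M. Marchesi. From SO(3) to SE(3): parallax identifiability in 360°-JEPA. arXiv:2612.43184, 2026.

J. Matkowski. Iteration groups, commuting functions and simultaneous systems of linear functional equations. *Opuscula Mathematica*, 28(4), 2008.

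P. Montel. Sur quelques extensions d'un théorème de Jacobi. *Prace Matematyczno-Fizyczne*, 44:315–329, 1937.

T. Schmidt, S. Schneider, and M. Bethge. Equivariance by contrast: identifiable equivariant embeddings from unlabeled finite group actions. arXiv:2510.21706, 2025.

## A Use of Large Language Models

This paper, including its proofs, was written by a large language model. The proofs have not been formally verified.

## B Proofs and Remarks

### B.1 Proof of Proposition 1

For $z$ with content label $u$, define
$$f(\varphi(z))=H_u^{-1}\big(\omega e^{ic_1z_1},\dots,\omega e^{ic_mz_m},0,\dots,0,\sqrt{1-m\omega^2}\,\big).$$
Admissibility makes this well defined on cyclic coordinates. The vector has unit length and makes the angle $\beta=\arcsin(\omega\sqrt m)$ with $r_u$. Distinct centers are more than $2\sin\beta$ apart, so the angle between them exceeds $2\beta$. Hence $r_u$ is the unique nearest center, and $F_j(z)=\omega e^{ic_jz_j}$.

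Equation (1) and the radius condition now hold, and the margin holds by admissibility. If $d_j\ne0$, then $0<|c_jd_j|\le\pi$, so the rotation is not the identity. $\square$

### B.2 Proof of Proposition 2

*(a), continuous latents.* Let $s\in S_j$ be realized by $z$ and $z+k$. The pair $(k,(x-s)e_j)$ is witnessed for a dense set of $x\in[s-M_j,M_j]$. For these $x$, Lemma 1 gives
$$g_j(x)-g_j(x-s)\in g_j(s)+2\pi\mathbb Z.$$
The left side is continuous and the set on the right is closed and discrete, so the left side is constant on the whole interval. Lemma 2 gives $g_j(x)=c_jx$. Since $g_j$ is not identically zero, $c_j\ne0$.

*(a), discrete latents.* Put $c_j=g_j(1)$. The set of $d\in B$ with $g_j(d_j)\equiv c_jd_j$ contains $0,e_1,\dots,e_m$, and by (2) it obeys the two-of-three rule. It therefore contains $\mathcal D$.

Congruent numbers that differ by less than $2\pi$ are equal. This gives $g_j(d_j)=c_jd_j$ when $|c_jd_j|<\pi$. When $\max|g_j|<2\pi/3$, it makes (2) an equality, and the preceding paragraph applies with $=$ in place of $\equiv$.

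*(b).* The first claim follows from (1) and $g_j(0)=0$. By (1) and (a), the quantity $e^{-ic_jz_j}F_j(z)$ takes the same value at both ends of any move with displacement in $\mathcal D$. It therefore takes the same value at linked points, which is (3). $\square$

### B.3 Proof of Proposition 3

Equation (3) gives $\Theta_j\equiv c_jv_j$. If $|c_jv_j|<2\pi$, both numbers lie in $[0,2\pi)$ when $v_j\ge0$, and both lie in $(-2\pi,0]$ when $v_j<0$. Hence they are equal. $\square$

This completes the proof of the main theorem.

### B.4 Proof of Proposition 4

Compare $F_j(z+v)=e^{i\theta_j}F_j(z)$ with (3) and cancel $F_j(z)$ to get $\theta_j\equiv c_jv_j$. If $|c_jv_j|<\pi$, the two sides differ by less than $2\pi$ and are equal. $\square$

### B.5 Proof of Proposition 5

Apart from the zero move, the argument for axis $j$ in Appendix B.2 uses only the displacements $k$, $(x-s)e_j$ and $k+(x-s)e_j$, starting from $z$ or $z+k$. For $j<m$, all three have last coordinate zero. For $j=m$, all three are multiples of $e_m$ and start from anchor points. These moves are available, so every $g_j$ is linear with nonzero slope. The proofs of (3) and of Proposition 4 then apply unchanged to chains of available moves. $\square$

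### B.6 Remarks

**Remark 1** (Two corrections for discrete latents). Source Lemma 2 differs from the discrete part of Proposition 2(a) in two details, and it fails in both. In each example below, $m=1$, $M_1=2$ and $\mathcal Z=\mathbb Z$.

- *It asserts equality of angles, where only equality of rotations holds in general.* Take $\mathcal Z_{\rm train}=\mathbb Z$ and $F(z)=\omega e^{2\pi iz/3}$, with $g(0)=0$, $g(\pm1)=\pm2\pi/3$ and $g(\pm2)=\mp2\pi/3$. Both assumptions hold and $2\in\mathcal D$, but $g(2)\ne2g(1)$.
- *Its closure rule lets any two of $z,z+k,z+k+l$ be the training points.* Its proof treats only the first two, and the other cases are not symmetric. Take $\mathcal Z_{\rm train}=\{0,2\}$, and put $\psi(2N)=0.3N$ and $\psi(2N+1)=0.3N+0.1$. Then $F=\omega e^{i\psi}$ and $g=\psi|_B$ satisfy both assumptions. The printed rule, applied to the points $0,1,2$, puts $2$ in $\mathcal D$. Yet $g(2)=0.3\not\equiv0.2=2g(1)$.

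Source Propositions 6a, 6b and 7 take linearity of the angles as a hypothesis. They are covered as printed, because our proofs of (3) and of Proposition 3 work for any set $\mathcal D$ on which the angles are linear modulo $2\pi$.

**Remark 2** (Steps in a lattice). Suppose instead that a nonempty set $S$ generates a lattice $h\mathbb Z$. The first paragraph of the proof of Lemma 2 still applies and shows that $P$ has period $h$. In particular, all steps give the same slope $c$. If $g$ is $L$-Lipschitz, then $|c|\le L$, so $P$ is $2L$-Lipschitz. Since $P$ vanishes on $h\mathbb Z$,
$$|g(x)-cx|\le Lh\le L\min S.$$
This sharpens the bound $2L\min S$ of source Lemma 5(a). The differences between slopes estimated in its part (b) are zero.

Exact linearity can fail in this case. Take $m=1$, $\mathcal Z=\mathbb R$, $\mathcal Z_{\rm train}=h\mathbb Z$, and $\psi(x)=\delta\,(x+\sin(2\pi x/h))$ with $\delta>0$ small. Then $F=\omega e^{i\psi}$ and the nonlinear angle $g=\psi|_B$ satisfy Assumption 1.

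**Remark 3** (Post-processing). On a cluster whose training points are linked, (3) says that $F_j(z)=A_je^{ic_jz_j}$ for a constant $A_j\ne0$. The readouts in source Corollaries 2 and 3 follow directly.

- *Non-cyclic latents.* Suppose $z_j\in[a,b]$ and $c_j(b-a)<2\pi$. The corresponding arc has midpoint $\alpha=\arg A_j+c_j(a+b)/2$. The principal argument of $e^{-i\alpha}F_j(z)$ is $c_j\big(z_j-(a+b)/2\big)$, because this number has absolute value less than $\pi$.
- *Cyclic latents.* Suppose coordinate $j$ has period $p$, and some $z$ is linked to $z+pe_j$. Then (3) gives $c_jp\equiv0$. If one period makes at most one turn, so that $c_jp\le2\pi$, then $c_j=2\pi/p$.
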